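\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hf}{\widehat f}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\title{Distributionally robust neural network regression:\\ the Wasserstein order sets the rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein distributionally robust optimization (DRO) fits a model to the worst input perturbation allowed by a transport budget of order $p$, with adversarial training as the case $p=\infty$. In linear regression, all orders $2\le p\le\infty$ obey the same $n^{-1/2}$ error bound at a radius that does not depend on the noise level. This paper determines what happens for ReLU networks with a fixed number of units and unconstrained weights, when the input dimension may far exceed the sample size. We show that (i) robustness alone regularizes these networks, with error bounds that are logarithmic in the dimension; (ii) the best worst-case rate is $n^{-p/(3p-1)}$ up to logarithms, even when the radius is chosen from the data; and (iii) two ReLUs suffice to make the best radius depend on the noise level for every $p\ge2$, whereas a capped method of order one attains $n^{-1/2}$ at a fixed radius. The main step is to enclose every network in simple brackets whose endpoints the adversary can reach.
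\end{abstract}

\section{Introduction}

Distributionally robust optimization (DRO) replaces the training error by its worst case over distributions near the data. Given samples $(x_i,y_i)_{i=1}^n$ with empirical distribution $\mathbb P_n$ and a class $\F$ of predictors, Wasserstein DRO regression solves
\begin{equation}\label{eq:dro}
\inf_{f\in\F}\ \sup_{\mathbb Q:\,W_p(\mathbb Q,\mathbb P_n)\le\delta}\ \E_{(x,y)\sim\mathbb Q}\big[(f(x)-y)^2\big],
\end{equation}
where only the inputs may be transported.

For linear predictors, \eqref{eq:dro} runs from square-root Lasso at $p=2$ to adversarial training at $p=\infty$. \citet{SVR} obtain an $O(n^{-1/2})$ error bound over this whole range, for every bounded design. Their radius $\delta\asymp\sqrt{\log d/n}$ is \emph{pivotal}, meaning that it needs no knowledge of the noise level. They suggest that this property is tied to Wasserstein robustness itself. They also ask how far the analysis extends beyond linear models, and whether different orders can ever have substantially different errors.

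We answer these questions for ReLU networks, keeping the same bounded design, Gaussian noise and in-sample error. The weights are neither bounded nor penalized. When $d\ge n$, the networks can therefore interpolate generic data, and the adversary is the only source of regularization. Let $\sigma$ be the noise level, let $L$ be the Lipschitz constant of the true function, and let $1/p+1/q=1$. For a fixed number of units, we find that the worst-case error at radius $n^{-1/2}\lesssim\delta\le1$ is, up to logarithms,
\begin{equation}\label{eq:law}
\sigma L\delta+\frac{\sigma^2}{(n\delta^2)^{q}}.
\end{equation}
The first term is the shrinkage bias already present in linear regression. The second measures noise that a network can fit \emph{robustly}. It does not appear in the linear bound, and it depends on the order.

\textbf{Contributions.} Our results are as follows.
\begin{itemize}
\item We prove that the robust risk controls the error of every network at once, for every order and every radius above a threshold (Section~\ref{sec:bracket}).
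\item We deduce the rate $n^{-p/(3p-1)}$, both in sample and out of sample. It equals $n^{-2/5}$ for $p=2$ and $n^{-1/3}$ for adversarial training. A capped method of order one attains $n^{-1/2}$ in sample at a pivotal radius (Section~\ref{sec:error}).
\item We prove that \eqref{eq:law} is sharp for $2\le p\le\infty$. For each order, we construct one regression problem on which no radius improves the rate. Hence any two orders are separated by a power of $n$ (Section~\ref{sec:lower}).
\end{itemize}

Sections~\ref{sec:related} and~\ref{sec:background} review earlier work and fix the setting, and Section~\ref{sec:conclusion} lists what remains open. Full proofs are in the appendix.

\section{Related work}\label{sec:related}

\textbf{Pivotal estimation through robustness.} Square-root Lasso was introduced as a pivotal estimator by \citet{BCW} and identified with order-two DRO by \citet{BKM}. Corresponding guarantees for adversarial linear regression are due to \citet{RZBS} and \citet{XH}, and \citet{SVR} treat the intermediate orders. \citet{RVZSB} extend the approach to kernels by perturbing the feature vector. In all of these works, the predictor is linear in the perturbed variable.

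\textbf{Robust training of networks.} Rademacher bounds for adversarial losses \citep{YRB,AFM} and the all-layer margin bound of \citet{WM} involve norms of the weights. \citet{Liu23,Liu25} give rates for adversarial and Wasserstein robust regression with norm-constrained networks and smooth targets in fixed dimension. \citet{PY} determine minimax adversarial risks over smoothness classes. These analyses control complexity through weight norms or smoothness. To our knowledge, no earlier work gives a sharp rate for \eqref{eq:dro} over unconstrained networks with $d\ge n$, for any order. Overfitting in adversarial training has been documented empirically by \citet{RWK}.

\textbf{Dependence on the order.} \citet{ORVW} and \citet{WLM} certify the risk of linear rules at radii of about $n^{-1/(2p)}$. This scale is the cost of moving a mass of $n^{-1/2}$ across a fixed gap. A similar cost drives our lower bound, but there the network chooses the gap, and the conclusion concerns the error of the estimator.

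\textbf{Proof techniques.} The idea that robustness to input perturbations permits dimension reduction appears in \citet{AV} and \citet{CKKMS}. We combine it with covers of linear classes by Maurey's method and the perceptron \citep{Zhang}, sign-pattern counting \citep{Warren,GJ}, and stopped bracketing chains in the spirit of \citet{Oss}. Our stopping rule is set by the price of transport. The lower bound uses the link between adversarial risk and total variation \citep{BGM}.

\section{Background}\label{sec:background}

\textbf{Data.} The norm $\|\cdot\|$ on $\R^d$ is either $\|\cdot\|_\infty$, in which case we put $\Gamma=\log(2d)$, or $\|\cdot\|_2$, in which case we put $\Gamma=1$. Its dual is $\|\cdot\|_*$. The inputs are fixed and satisfy $\|x_i\|\le1$. The outputs are
\[
y_i=f^*(x_i)+\eps_i,\qquad \eps\sim N(0,\sigma^2I_n),\quad\sigma>0.
\]
We write $\ip{v}{w}=\frac1n\sum_iv_iw_i$ and $\|v\|_n^2=\ip vv$, and identify a function with its values at the inputs. The in-sample error of $f$ is $\|f-f^*\|_n^2$. The letters $C,C_0,C_1$ denote universal constants, and $C$ may change between lines.

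\textbf{Networks.} Let $\F_m$ be the class of functions $f=z_m$ computed by
\[
z_j(x)=\beta_j^\top x+b_j+\sum_{l<j}\omega_{jl}\,(z_l(x))_+,\qquad j=1,\dots,m,
\]
with arbitrary $\beta_j\in\R^d$ and $b_j,\omega_{jl}\in\R$. It contains every feedforward network with at most $m-1$ ReLUs, of any depth and with any skip connections. In particular, $\F_1$ is the affine model.

\textbf{Robust risk.} Disintegrating a transport plan over the samples writes the inner supremum of \eqref{eq:dro} as
\begin{equation}\label{eq:risk}
V_{p,\delta}(f)=\sup\Big\{\frac1n\sum_{i=1}^n\E\big(y_i-f(x_i+u_i)\big)^2:\ \frac1n\sum_{i=1}^n\E\|u_i\|^p\le\delta^p\Big\}.
\end{equation}
The expectations are over random perturbations $u_i$, with the data held fixed. For $p=\infty$, the constraint is $\|u_i\|\le\delta$ almost surely. For $1\le p<2$, the supremum is infinite already for nonconstant linear $f$. For these orders only, we \emph{cap} the perturbations by adding the constraint $\|u_i\|\le1$.

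\textbf{Estimator.} The infimum over $\F_m$ need not be attained. We call $\hf\in\F_m$ a \emph{DRO estimator} if
\[
V_{p,\delta}(\hf)\le\inf_{f\in\F_m}V_{p,\delta}(f)+\sigma^2/n.
\]
All our bounds hold for every such $\hf$.

\section{Bracketing form}\label{sec:bracket}

When $d\ge n$, the prediction vectors of $\F_m$ can fill all of $\R^n$, so they have no useful cover. We instead cover them by intervals, called brackets. A bracket may be long, but only if a small perturbation of the input reaches both of its ends.

Let $G=n^{-2}\mathbb Z\cap[-n,n]$, and let $Q(t)$ be the largest point of $G$ not exceeding $\max\{t,-n\}$. Thus $Q$ clips and rounds its argument.

\begin{lemma}[Reachable brackets]\label{lem:bracket}
Fix at most $2n$ points $x_i$ in the unit ball, real numbers $\mu_i$, and $\theta\in(0,1]$. One can assign closed intervals $I_i(f)$ to each $f\in\F_m$ so that:
\begin{enumerate}
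\item[(i)] $I_i(f)$ contains $Q(f(x_i)-\mu_i)$;
\item[(ii)] each endpoint of $I_i(f)$ equals $Q(f(x_i+u)-\mu_i)$ for some $\|u\|\le\theta$;
\item[(iii)] the tuple $(I_i(f))_i$ takes at most $\exp(A/\theta^2)$ values, where $A=Cm^3\Gamma\log(2n)$.
\end{enumerate}
\end{lemma}

No weight norm appears because we cover a well-conditioned basis of the span of $\beta_1,\dots,\beta_m$. An error in this basis is equivalent to a perturbation of the input, however large the weights are.

Fix a failure probability $\gamma\in(0,1)$. With $C_0$ sufficiently large, define
\begin{equation}\label{eq:delta0}
\delta_0=C_0\log(2n)\sqrt{\frac{m^3\Gamma\log(2n)+\log(1/\gamma)}{n}},\qquad
h_p(\delta)=\max\Big\{\delta_0^2,\Big(\frac{\delta_0}{\delta}\Big)^{2q}\Big\}.
\end{equation}
For $p=1$ and $\delta>\delta_0$, the second entry of the maximum is zero.

\begin{theorem}[The robust risk controls the error]\label{thm:master}
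Let $f^*$ be any function and suppose $\delta_0<1$. With probability at least $1-\gamma$, we have $\|\eps\|_n\le2\sigma$ and
\begin{equation}\label{eq:master}
\|f-f^*\|_n^2\le37\big(V_{p,\delta}(f)-\|\eps\|_n^2\big)+\sigma^2h_p(\delta)
\end{equation}
simultaneously for all $f\in\F_m$, all $p\in[1,\infty]$ and all $\delta\in(\delta_0,1]$.
\end{theorem}

Since \eqref{eq:master} holds for every network, it applies to the output of any training algorithm and to a radius selected from the data.

\begin{proof}[Sketch of proof]
On a bracket of half-length $r$, the adversary gains about $\sigma r$ by choosing the worse endpoint. Reaching that endpoint at scale $\theta$ costs $\lambda\theta^p$, where $\lambda$ is the multiplier of the transport budget. For each sample, we refine the bracket along dyadic scales and stop as soon as the gain pays the cost. All brackets before the stopping scale are short, so the refinements have little correlation with the noise. The budget term $\lambda\delta^p$ absorbs this correlation if the chain starts at $\theta\asymp\delta_0(\delta/\delta_0)^q$. Only the entropy of the starting scale remains, and it contributes $\sigma^2\delta_0^2/\theta^2$. See Appendix~\ref{app:master}.
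\end{proof}

\section{Error bounds}\label{sec:error}

In this section, $f^*$ belongs to $\F_m$ and is $L$-Lipschitz for $\|\cdot\|$, with $L>0$. For a linear function $f^*(x)=x^\top\beta^*$, one may take $L=\|\beta^*\|_*$. The estimator is not constrained to be $L$-Lipschitz.

\subsection{In-sample rate of $n^{-p/(3p-1)}$}

\begin{theorem}\label{thm:upper}
On the event of Theorem~\ref{thm:master}, for all $p\in[1,\infty]$ and $\delta\in(\delta_0,1]$, every DRO estimator satisfies
\begin{equation}\label{eq:upper}
\|\hf-f^*\|_n^2\le74\,\frac{\|\eps\|_q}{n^{1/q}}\,L\delta+37L^2\delta^{\min\{p,2\}}+2\sigma^2h_p(\delta).
\end{equation}
In particular, let $p\ge2$ and $\delta_0<\sigma/L\le1/\delta_0$, and put
\begin{equation}\label{eq:tuned}
\delta^\star=\delta_0\Big(\frac{\sigma}{L\delta_0}\Big)^{1/(2q+1)},\qquad
h^\star=\Big(\frac{L\delta_0}{\sigma}\Big)^{2q/(2q+1)}.
\end{equation}
Then the radius $\delta^\star$ gives $\|\hf-f^*\|_n^2\le187\,\sigma^2h^\star$.
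\end{theorem}

We have $q/(2q+1)=p/(3p-1)$, read as $1/3$ for $p=\infty$. For fixed $m,\sigma,L$, the error is thus $n^{-p/(3p-1)}$ up to logarithms. The dimension enters through $\log(2d)$ for the infinity norm and does not enter for the Euclidean norm.

\textbf{Pivotal property.} For $p\ge2$, the radius $\delta^\star$ depends on $\sigma/L$, and Section~\ref{sec:lower} shows that this is unavoidable. For the capped method with $p=1$, the term $(\delta_0/\delta)^{2q}$ vanishes. The radius $\delta=2\delta_0$, which involves neither $\sigma$ nor $L$, then gives
\[
\|\hf-f^*\|_n^2\le C\big(\|\eps\|_\infty L\delta_0+L^2\delta_0+\sigma^2\delta_0^2\big).
\]
This is the rate $n^{-1/2}$ of the linear theory, up to logarithms. The slower rates for $p\ge2$ are therefore caused by the method, since the class itself can be estimated faster.

\subsection{Out-of-sample rate}

The same rate holds at new inputs, with no assumption on their distribution beyond boundedness.

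\begin{theorem}\label{thm:out}
Let $x,x_1,\dots,x_n$ be independent draws from any distribution on the unit ball, independent of the noise. Let $p\ge2$ and $\delta_0<\sigma/L\le1/\delta_0$. Any measurable DRO estimator with radius $\delta^\star$ satisfies, with probability at least $1-3\gamma$,
\[
\E_x\min\big\{(\hf(x)-f^*(x))^2,\ \sigma^2\big\}\le C\sigma^2h^\star.
\]
\end{theorem}

If $|f^*|\le M$ on the unit ball, it follows that $\hf$ clipped to $[-M,M]$ has mean squared error at most $C(\sigma^2+M^2)h^\star$.

\section{Small and large ambiguity balls}\label{sec:lower}

A small ambiguity ball lets the network fit noise, and a large one flattens the signal. The next result produces both effects in a single regression problem, whose true function is linear. Put
\[
\delta_1=\frac1{1440}\sqrt{\frac{m}{n\log(2n)}}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m\ge3$, $d\ge n$ and $\sigma,L>0$. Suppose
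\[
C_1\max\{n^{-2/3},\,m/n\}\le h\le\min\{1,\,L^2/\sigma^2\}.
\]
There are inputs in the unit ball and a linear $L$-Lipschitz $f^*$ for which the following holds with probability at least $1-n^{-1/3}$. For all $p\in[2,\infty]$ and $\delta>0$ such that
\begin{equation}\label{eq:cond}
h\le\max\big\{L\delta/\sigma,\ (\delta_1/\delta)^{2q}\big\},
\end{equation}
every DRO estimator satisfies $\|\hf-f^*\|_n^2\ge\sigma^2h/C$.
\end{theorem}

\textbf{Small $\delta$ regime.} Half of the samples sit at about $nh$ orthogonal points. Two ReLUs can single out the points whose average noise is positive, with a margin $\theta\asymp(nh)^{-1/2}$. Raising the prediction there by $\alpha$ lowers the training error by about $\alpha\sigma\sqrt h$. The adversary can move only a mass $(\delta/\theta)^p$ across the margin, so it recovers about $\alpha\sigma(\delta/\theta)^p$. Fitting the noise pays when $(\delta/\theta)^p\lesssim\sqrt h$, that is, when $h\lesssim(n\delta^2)^{-q}$.

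\textbf{Large $\delta$ regime.} The other samples sit on a fine grid along a short segment. Moving them between neighboring grid points creates a total variation penalty. When $L\delta/\sigma\gtrsim h$, this penalty makes every accurate predictor worse than the zero function.

\begin{corollary}[Sharp rates]\label{cor:sharp}
Fix $m\ge3$, $\sigma,L>0$, $\gamma\in(0,1)$ and $p\in[2,\infty]$. Let $n\to\infty$ with $n\le d\le n^{O(1)}$. Up to constants and powers of $\log n$, the following hold for the in-sample error at confidence $1-\gamma$, in the worst case over designs and $L$-Lipschitz $f^*\in\F_m$.
\begin{enumerate}
\item[(i)] At every radius $\delta\in(\delta_0,1]$, the error is given by \eqref{eq:law}.
\item[(ii)] The best attainable error is $n^{-p/(3p-1)}$, even if the radius may depend on the data and on $f^*$.
\end{enumerate}
\end{corollary}

For example, there are problems on which adversarial training has error at least $n^{-1/3}$ at every radius, while order two has error at most $n^{-2/5}$ on the same data, both up to logarithms.

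Theorem~\ref{thm:lower} also shows how the pivotal property fails. At the radius $\delta\asymp\sqrt{\log d/n}$ of the linear theory, the worst-case error is at least a negative power of $\log n$. Moreover, missing $\delta^\star$ by a factor $T$ in either direction multiplies the worst-case error by at least $T$, up to logarithms, until the error reaches $\min\{\sigma^2,L^2\}$. Hence no common radius is near-optimal for both $\sigma=L$ and $\sigma=Ln^{-1/4}$.

\section{Conclusion}\label{sec:conclusion}

Wasserstein robustness regularizes unconstrained ReLU networks in high dimension. Unlike the known bounds for linear regression, the resulting rate depends on the order. Among the orders $2\le p\le\infty$, adversarial training is the slowest in the worst case, and none has a near-optimal radius that is independent of the noise level.

Three questions remain. Our bounds match for a fixed number of units, but $\delta_0^2$ scales as $m^3$ and $\delta_1^2$ as $m$. The lower bound is in sample and uses repeated inputs, so regular designs such as Gaussian ones may allow faster rates. Finally, we make no claim that a network with small robust risk can be found efficiently.

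\textbf{AI use statement.} This paper, including its proofs, was written by an AI system.

\begin{thebibliography}{99}\small
\bibitem[Arriaga and Vempala(2006)]{AV} R. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. \emph{Machine Learning}, 63, 2006.
\bibitem[Awasthi et al.(2020)]{AFM} P. Awasthi, N. Frank, and M. Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. \emph{ICML}, 2020.
\bibitem[Belloni et al.(2011)]{BCW} A. Belloni, V. Chernozhukov, and L. Wang. Square-root lasso: Pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 98, 2011.
\bibitem[Blanchet et al.(2019)]{BKM} J. Blanchet, Y. Kang, and K. Murthy. Robust Wasserstein profile inference and applications to machine learning. \emph{J. Appl. Probab.}, 56, 2019.
\bibitem[Bungert et al.(2021)]{BGM} L. Bungert, N. Garc\'ia Trillos, and R. Murray. The geometry of adversarial training in binary classification. arXiv:2111.13613, 2021.
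\bibitem[Chandrasekaran et al.(2024)]{CKKMS} G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, and K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. \emph{COLT}, 2024.
\bibitem[Goldberg and Jerrum(1995)]{GJ} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem[Liu et al.(2023)]{Liu23} C. Liu, Y. Jiao, J. Wang, and J. Huang. Non-asymptotic bounds for adversarial excess risk under misspecified models. arXiv:2309.00771, 2023.
\bibitem[Liu et al.(2025)]{Liu25} C. Liu, Y. Jiao, J. Wang, and J. Huang. Wasserstein distributionally robust nonparametric regression. arXiv:2505.07967, 2025.
\bibitem[Montiel Olea et al.(2022)]{ORVW} J. L. Montiel Olea, C. Rush, A. Velez, and J. Wiesel. The out-of-sample prediction error of the $\sqrt{\text{LASSO}}$ and related estimators. arXiv:2211.07608, 2022.
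\bibitem[Ossiander(1987)]{Oss} M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.}, 15, 1987.
\bibitem[Peng and Yang(2025)]{PY} J. Peng and Y. Yang. Adversarial learning for nonparametric regression: Minimax rate and adaptive estimation. arXiv:2506.01267, 2025.
\bibitem[Ribeiro et al.(2023)]{RZBS} A. H. Ribeiro, D. Zachariah, F. Bach, and T. B. Sch\"on. Regularization properties of adversarially-trained linear regression. \emph{NeurIPS}, 2023.
\bibitem[Ribeiro et al.(2025)]{RVZSB} A. H. Ribeiro, D. V\"avinggren, D. Zachariah, T. B. Sch\"on, and F. Bach. Kernel learning with adversarial features: Numerical efficiency and adaptive regularization. \emph{NeurIPS}, 2025.
\bibitem[Rice et al.(2020)]{RWK} L. Rice, E. Wong, and J. Z. Kolter. Overfitting in adversarially robust deep learning. \emph{ICML}, 2020.
\bibitem[Stefansson et al.(2026)]{SVR} E. Stefansson, D. V\"avinggren, and A. H. Ribeiro. Distributionally robust linear regression through the lens of adversarial training. arXiv:2609.39449, 2026.
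\bibitem[Warren(1968)]{Warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.
\bibitem[Wei and Ma(2020)]{WM} C. Wei and T. Ma. Improved sample complexities for deep neural networks and robust classification via an all-layer margin. \emph{ICLR}, 2020.
\bibitem[Wu et al.(2022)]{WLM} Q. Wu, J. Y.-M. Li, and T. Mao. On generalization and regularization via Wasserstein distributionally robust optimization. arXiv:2212.05716, 2022.
\bibitem[Xie and Huo(2024)]{XH} Y. Xie and X. Huo. High-dimensional (group) adversarial training in linear regression. \emph{NeurIPS}, 2024.
\bibitem[Yin et al.(2019)]{YRB} D. Yin, K. Ramchandran, and P. Bartlett. Rademacher complexity for adversarially robust generalization. \emph{ICML}, 2019.
\bibitem[Zhang(2002)]{Zhang} T. Zhang. Covering number bounds of certain regularized linear function classes. \emph{JMLR}, 2, 2002.
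\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Bracketing form: Proofs}

\subsection{Proof of Lemma~\ref{lem:bracket}}

We use two classical results.
\begin{itemize}
\item \emph{Auerbach's lemma.} Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
\item \emph{Warren's bound} \citep{Warren,GJ}. For $S\ge P$, any $S$ real polynomials of degree at most $D$ in $P$ variables realize at most $(8eDS/P)^P$ sign vectors in $\{-,0,+\}^S$.
\end{itemize}
Put $\eta=\theta/(2m)$.

\textbf{Step 1: Covering linear functions.} There is a set $\mathcal N\subset\R^d$ with $\log|\mathcal N|\le C\Gamma\log(2n)/\eta^2$ such that every $\phi$ with $\|\phi\|_*\le1$ has some $\psi\in\mathcal N$ with
\begin{equation}\label{eq:cover}
\max_i|(\phi-\psi)^\top x_i|\le\eta.
\end{equation}

For the infinity norm, $\phi$ is the mean of a random vector that equals zero or a signed coordinate vector. Let $\psi$ be the average of $N=\lceil2\eta^{-2}\log(8n)\rceil$ independent copies. By Hoeffding's inequality, \eqref{eq:cover} fails with probability at most $4ne^{-N\eta^2/2}\le1/2$. There are at most $(2d+1)^N$ possible averages.

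For the Euclidean norm, start from $\psi=0$. While \eqref{eq:cover} fails at some $i$, add $\eta\operatorname{sign}((\phi-\psi)^\top x_i)\,x_i$ to $\psi$. Each update lowers $\|\phi-\psi\|_2^2$ by at least $\eta^2$. So there are at most $\eta^{-2}$ updates and at most $(4n+1)^{1/\eta^2}$ outcomes.

\textbf{Step 2: Changing basis.} Fix $f\in\F_m$. Let $\phi_1,\dots,\phi_k$, with $k\le m$, be an Auerbach basis of $\operatorname{span}(\beta_1,\dots,\beta_m)$ under $\|\cdot\|_*$. By the Hahn--Banach theorem, its coordinate functionals are represented by vectors $\chi_1,\dots,\chi_k\in\R^d$ with $\|\chi_l\|=1$ and $\phi_j^\top\chi_l=\mathbf 1\{j=l\}$. Set $\phi_j=\chi_j=0$ for $k<j\le m$, and write $\Phi x=(\phi_j^\top x)_{j\le m}$.

Expanding each $\beta_j$ in this basis gives $f(x)=g_w(\Phi x)$. Here $g_w$ is a network with $m$ units and input space $\R^m$ that ignores the coordinates beyond $k$. Its parameter vector $w$ has $P=m^2+m+m(m-1)/2\le2m^2$ entries. For every $v\in\R^m$,
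\begin{equation}\label{eq:lift}
g_w(\Phi x+v)=f\Big(x+\sum_jv_j\chi_j\Big),\qquad\Big\|\sum_jv_j\chi_j\Big\|\le m\|v\|_\infty.
\end{equation}

\textbf{Step 3: Defining the brackets.} Choose $\psi_j\in\mathcal N$ satisfying \eqref{eq:cover} for $\phi_j$. Define
\[
\mathcal C_i=(\psi_j^\top x_i)_{j\le m}+[-\eta,\eta]^m,\qquad
I_i(f)=\Big[Q\big(\min_{\mathcal C_i}g_w-\mu_i\big),\ Q\big(\max_{\mathcal C_i}g_w-\mu_i\big)\Big].
\]
The cube $\mathcal C_i$ contains $\Phi x_i$ and $Q$ is nondecreasing, which gives (i). Every point of $\mathcal C_i$ has the form $\Phi x_i+v$ with $\|v\|_\infty\le2\eta=\theta/m$. So \eqref{eq:lift} gives (ii).

\textbf{Step 4: Counting.} The cubes can be chosen in at most $|\mathcal N|^m\le\exp(Cm^3\Gamma\log(2n)/\theta^2)$ ways. Fix them and let $w$ range over $\R^P$. The brackets are determined by comparing the minimum and maximum of $g_w$ on $\mathcal C_i$ with $\mu_i+t$, for all $i$ and all $t\in G$.

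For a pattern $s\in\{0,1\}^{m-1}$, replace each $(z_l)_+$ in $g_w$ by $s_lz_l$. Every $z_j$ becomes an affine function of the input, whose coefficients are polynomials in $w$ of degree at most $m$. Consider the points of $\mathcal C_i$ at which these affine functions satisfy $z_l\ge0$ when $s_l=1$ and $z_l\le0$ when $s_l=0$. They form a polytope given by fewer than $3m$ inequalities. By induction over the units, $g_w$ equals the affine output on this polytope. The polytopes of the different patterns cover $\mathcal C_i$.

Hence both extrema of $g_w$ are attained at vertices of these polytopes. Each vertex is the unique solution of $m$ of the inequalities taken with equality. There are at most $2^{4m}$ choices of a pattern and such a subsystem. For each choice, we need to know whether the subsystem is nonsingular, whether its solution is feasible, and how the output there compares with $\mu_i+t$. By Cramer's rule, this is decided by the signs of at most $3m+2$ polynomials in $w$ of degree at most $m(m+1)$.

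In total, at most $S=2n(2n^3+1)2^{4m}(3m+2)$ polynomials determine the brackets. By Warren's bound, they have at most $\exp(Cm^2(m+\log(2n)))$ sign vectors. Multiplying by the number of choices of cubes proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:master}}\label{app:master}

The class $\F_m$ is invariant under rescaling, so we may assume $\sigma=1$. Enlarge the constant in $A$ so that $A\ge5\log(2n)$, and set
\[
\rho^2=\frac{6A+2\log(1/\gamma)}n.
\]
We take $C_0$ large enough that $\delta_0\ge216\rho\log(2n)$.

\textbf{Step 1: Nested brackets and the good event.} Apply Lemma~\ref{lem:bracket} with $\mu_i=f^*(x_i)$ at the scales $\theta_k=2^{-k}$, $k\ge0$. For a given $f$, write $\Delta_i=f(x_i)-f^*(x_i)$. Let
\[
[a_{k,i}-r_{k,i},\ a_{k,i}+r_{k,i}]
\]
be the intersection of its brackets at $x_i$ over the scales $\theta_0,\dots,\theta_k$. These intervals are nested and contain $Q(\Delta_i)$.

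Let $\mathcal V_k\subset\R^n$ consist, as $f$ varies, of the vectors $a_k$ and $r_k$ and, for $k\ge1$, the vectors
\[
(a_k-a_{k-1})\mathbf 1_U,\quad(r_k-r_{k-1})\mathbf 1_U,\qquad U=\{i:r_{j,i}<t_j\text{ for all }j<k\},
\]
with arbitrary $t_j\in[0,\infty]$. Given the brackets, there are at most $(n+1)^k$ such sets $U$. Therefore
\[
|\mathcal V_k|\le4(n+1)^k\exp\Big(A\sum_{j\le k}4^j\Big)\le\exp(2A4^k).
\]
These families do not depend on the noise.

Put $\xi_i=|\eps_i|-\sqrt{2/\pi}$. For fixed $v$, both $\ip\eps v$ and $\ip\xi v$ are centered functions of $\eps$ with Lipschitz constant $\|v\|_n/\sqrt n$. By Gaussian concentration and a union bound,
\begin{equation}\label{eq:event}
\max\{|\ip\eps v|,|\ip\xi v|\}\le2^k\rho\|v\|_n\qquad\text{for all }k\ge0,\ v\in\mathcal V_k,
\end{equation}
except with probability at most
\[
\sum_{k\ge0}4\exp\big(4^k(2A-n\rho^2/2)\big)\le4\gamma\sum_{k\ge0}e^{-A4^k}\le\gamma/3.
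\]
The bounds $\|\eps\|_n\le2$ and $\|\eps\|_\infty\le n/2$ fail with probabilities at most $e^{-n/2}$ and $2ne^{-n^2/8}$. Each is at most $\gamma/3$, because $\delta_0<1$ makes $n$ exceed a large multiple of $1+\log(1/\gamma)$. We work on the intersection of these three events. The rest of the proof is deterministic, with $f$, $p$ and $\delta$ fixed.

\textbf{Step 2: The loss on a bracket.} Define
\[
\ell_{k,i}=\max_{\|u\|\le\theta_k}(y_i-f(x_i+u))^2,\qquad e_i=(|\Delta_i|-2n)_+.
\]
We claim that
\begin{equation}\label{eq:endpoint}
\ell_{k,i}\ge(|\eps_i-a_{k,i}|+r_{k,i})^2+e_i^2-3/n.
\end{equation}
Clipping $t$ to $[-n,n]$ does not increase $|\eps_i-t|$, and rounding then moves it by at most $n^{-2}$. Hence $(\eps_i-t)^2\ge(\eps_i-Q(t))^2-3/n$ for every real $t$. By Lemma~\ref{lem:bracket}(ii) and convexity, $\ell_{k,i}\ge(\eps_i-v)^2-3/n$ for every $v$ in the bracket at scale $\theta_k$. This proves \eqref{eq:endpoint} when $e_i=0$. When $e_i>0$, taking $u=0$ gives $\ell_{k,i}\ge(e_i+3n/2)^2$. This suffices because $|\eps_i-a_{k,i}|+r_{k,i}\le3n/2$.

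For $r\ge0$ and real $a$, we have
\[
2r|\eps_i-a|\ge r|\eps_i-a|\ge r|\eps_i|-\tfrac12(a^2+r^2),\qquad|\eps_i|\ge\tfrac12+\xi_i.
\]
Expanding the square in \eqref{eq:endpoint} thus yields
\begin{equation}\label{eq:point}
\ell_{k,i}-\eps_i^2\ge\tfrac12(a_{k,i}^2+r_{k,i}^2)+e_i^2+\tfrac12r_{k,i}+\xi_ir_{k,i}-2\eps_ia_{k,i}-3/n.
\end{equation}

\textbf{Step 3: Choosing a scale for each sample.} Write $h=h_p(\delta)$ and put
\[
\bar\theta=\frac{\delta_0}{\sqrt h}=\min\{1,\ \delta_0(\delta/\delta_0)^q\}\in[\delta,1].
\]
Let $k_0$ be the smallest index with $\theta_{k_0}\le\bar\theta$, and let $k_1$ be the smallest with $\theta_{k_1}\le\delta/2$. Since $\delta\ge n^{-1/2}$,
\begin{equation}\label{eq:scales}
k_0<k_1\le3\log(2n),\qquad2^{k_0}\le\frac{2\sqrt h}{\delta_0},\qquad\theta_{k_0}^{p-1}\le\frac{\delta^p}{\delta_0}\quad\text{if }p<\infty.
\end{equation}
The last bound uses $q(p-1)=p$ when $p>1$, and $\delta>\delta_0$ when $p=1$.

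Suppose $p<\infty$. Restrict the adversary to randomizing, at each sample, among maximizers of $\ell_{k,i}$ for $k_0\le k\le k_1$, and charge $\theta_k^p$ for choice $k$. These perturbations respect the cap. The restricted problem is a feasible finite linear program. By linear programming duality, some $\lambda\ge0$ satisfies
\[
V_{p,\delta}(f)\ge\lambda\delta^p+\frac1n\sum_i\max_{k_0\le k\le k_1}\big(\ell_{k,i}-\lambda\theta_k^p\big).
\]
Let $k(i)$ be the first $k\in[k_0,k_1)$ with $r_{k,i}\ge2\lambda\theta_k^p$, or $k_1$ if there is none. Write $\bar a_i=a_{k(i),i}$ and $\bar r_i=r_{k(i),i}$.

If $k(i)<k_1$, the term $\bar r_i/2$ in \eqref{eq:point} pays the cost $\lambda\theta_{k(i)}^p$. Otherwise that cost is at most $\lambda\delta^p/2$. Evaluating each maximum at $k(i)$ gives
\begin{equation}\label{eq:stopped}
V_{p,\delta}(f)-\|\eps\|_n^2\ge\tfrac12\big(\lambda\delta^p+\|\bar a\|_n^2+\|\bar r\|_n^2\big)+\|e\|_n^2-Z-\frac3n,
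\end{equation}
where $Z=2|\ip\eps{\bar a}|+|\ip\xi{\bar r}|$.

For $p=\infty$, we have $\theta_{k_0}\le\delta$, so $V_{\infty,\delta}(f)\ge\frac1n\sum_i\ell_{k_0,i}$. We then take $k(i)=k_0$ for all $i$. Inequality \eqref{eq:stopped} and everything below hold with all terms containing $\lambda$ read as zero.

\textbf{Step 4: Bounding the noise terms.} We have
\[
\bar a=a_{k_0}+\sum_{k=k_0+1}^{k_1}(a_k-a_{k-1})\mathbf 1_{\{i:\,k(i)\ge k\}},
\]
and likewise for $\bar r$. The $k$th summand belongs to $\mathcal V_k$. By nesting, each of its nonzero entries has absolute value at most $r_{k-1,i}<2\lambda\theta_{k-1}^p$. For the same reason, all entries of $\bar a-a_{k_0}$ and $\bar r-r_{k_0}$ have absolute value at most $2\lambda\theta_{k_0}^p$. Applying \eqref{eq:event} term by term gives
\begin{align*}
Z&\le2^{k_0}\rho\big(2\|\bar a\|_n+\|\bar r\|_n+6\lambda\theta_{k_0}^p\big)+\sum_{k=k_0+1}^{k_1}6\cdot2^k\rho\lambda\theta_{k-1}^p\\
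&\le2^{k_0}\rho\big(2\|\bar a\|_n+\|\bar r\|_n\big)+18k_1\rho\lambda\theta_{k_0}^{p-1}\\
&\le\tfrac14\big(\|\bar a\|_n^2+\|\bar r\|_n^2\big)+5\cdot4^{k_0}\rho^2+\tfrac14\lambda\delta^p.
\end{align*}
The last line uses Young's inequality, \eqref{eq:scales} and $\delta_0\ge216\rho\log(2n)$. The same bounds give
\[
\frac4n+5\cdot4^{k_0}\rho^2\le6\cdot4^{k_0}\rho^2\le24(\rho/\delta_0)^2h\le h/37.
\]
Inserting both estimates into \eqref{eq:stopped}, we obtain
\begin{equation}\label{eq:key}
\tfrac14\big(\lambda\delta^p+\|\bar a\|_n^2+\|\bar r\|_n^2\big)+\|e\|_n^2+\frac1n\le V_{p,\delta}(f)-\|\eps\|_n^2+\frac h{37}.
\end{equation}

\textbf{Step 5: Returning to the predictions.} The stopped bracket contains $Q(\Delta_i)$, so $\min\{|\Delta_i|,n\}\le|\bar a_i|+\bar r_i+n^{-2}$. Hence
\[
|\Delta_i|\le2\min\{|\Delta_i|,n\}+e_i\le2|\bar a_i|+2\bar r_i+e_i+2n^{-1/2}.
\]
The Cauchy--Schwarz inequality with coefficients $(4,4,1,2)$ gives
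\[
\Delta_i^2\le37\big(\bar a_i^2/4+\bar r_i^2/4+e_i^2+1/n\big).
\]
Averaging over $i$ and applying \eqref{eq:key} proves \eqref{eq:master}. \qed

\section{Error bounds: Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

We have $|y_i-f^*(x_i+u)|\le|\eps_i|+L\|u\|$. For perturbations feasible in \eqref{eq:risk},
\[
\frac1n\sum_i|\eps_i|\,\E\|u_i\|\le\frac{\|\eps\|_q}{n^{1/q}}\,\delta,\qquad\frac1n\sum_i\E\|u_i\|^2\le\delta^{\min\{p,2\}}.
\]
The first bound is H\"older's inequality. The second follows from Jensen's inequality if $p\ge2$ and from the cap if $p<2$. Since $f^*\in\F_m$,
\begin{equation}\label{eq:premium}
V_{p,\delta}(\hf)-\|\eps\|_n^2\le2\frac{\|\eps\|_q}{n^{1/q}}L\delta+L^2\delta^{\min\{p,2\}}+\frac{\sigma^2}n.
\end{equation}
Theorem~\ref{thm:master} and $37/n\le\delta_0^2$ now give \eqref{eq:upper}.

For $p\ge2$, we have $\|\eps\|_q/n^{1/q}\le\|\eps\|_n\le2\sigma$. The assumption on $\sigma/L$ implies $\delta_0<\delta^\star\le1$ and $\delta_0^2\le h^\star<1$. Also $L\delta^\star/\sigma=(\delta_0/\delta^\star)^{2q}=h^\star$, so $h_p(\delta^\star)=h^\star$. The right side of \eqref{eq:upper} is therefore at most $(148+37+2)\sigma^2h^\star$. \qed

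\subsection{Proof of Theorem~\ref{thm:out}}

Assume $\sigma=1$, and write $h=h^\star$ and $\delta=\delta^\star$. Draw $n$ pairs of independent inputs and construct the nested brackets on all $2n$ points. Then toss a fair coin for each pair to select a training input $x_i$ and a test input $x_i'$. The training sample has the required law, and the test inputs are independent of it.

Conditionally on the points and coins, the proof of Theorem~\ref{thm:master} applies with these brackets. With probability at least $1-\gamma$, \eqref{eq:premium} is at most $6h$, and \eqref{eq:key} for $\hf$ gives
\[
\lambda\delta^p+\|\bar a\|_n^2+\|\bar r\|_n^2\le28h.
\]
By \eqref{eq:scales}, $\lambda\theta_{k_0}^p\le\lambda\delta^p\bar\theta/\delta_0\le28\sqrt h$. The entrywise bound in Step 4 then shows that $\|a_{k_0}\|_n+\|r_{k_0}\|_n\le C\sqrt h$ on the training inputs.

Let $s_i$ and $s_i'$ be the values of $\min\{1,(|a_{k_0}|+r_{k_0})^2\}$ at $x_i$ and $x_i'$. Fix the $2n$ points and one tuple of nested brackets. Then $\sum_i(s_i'-s_i)$ is a Rademacher sum whose squared coefficients add up to at most $T=\sum_i(s_i+s_i')$. With probability at least $1-e^{-t}$ over the coins, it is at most $\sqrt{2tT}\le T/2+t$. Rearranging gives
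\[
\sum_is_i'\le3\sum_is_i+2t.
\]
Take $t=2A4^{k_0}+\log(1/\gamma)\le nh$ and a union bound over the tuples. With total probability at least $1-2\gamma$, the brackets of $\hf$ satisfy $\frac1n\sum_is_i'\le Ch$.

Put $\Lambda(x)=\min\{(\hf(x)-f^*(x))^2,1\}$. Lemma~\ref{lem:bracket}(i) gives $\Lambda(x_i')\le2s_i'+2n^{-4}$. Finally, condition on the training data. By the multiplicative Chernoff bound, with probability at least $1-\gamma$,
\[
\E_x\Lambda(x)\le\max\Big\{\frac2n\sum_i\Lambda(x_i'),\ \frac{8\log(1/\gamma)}n\Big\}.
\]
On the intersection of the three events, the right side is at most $Ch$. \qed

\section{Small and large ambiguity balls: Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}

After rescaling, $\sigma=1$. We take $C_1$ large, so that $nh$ exceeds each universal constant needed below.

\textbf{Step 1: The design.} Let $K$ be a power of two with $nh/8<K\le nh/4$, and put
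\[
N=\lceil2/\sqrt h\rceil,\qquad\tau=2^{-16}h/L,\qquad s=LN\tau.
\]
Then $2\le N\le3/\sqrt h$ and $2^{-15}\sqrt h\le s\le3\cdot2^{-16}\sqrt h$. The assumptions on $h$ give $K\ge m$, $N\le nh/4$ and $N\tau\le1$.

The \emph{line points} are $(k\tau,0,\dots,0)$ for $0\le k<N$. The \emph{orthogonal points} $\zeta_1,\dots,\zeta_K$ are supported on coordinates $2,\dots,K+1$. For the infinity norm, they are the rows of a $K\times K$ Hadamard matrix. For the Euclidean norm, they are coordinate vectors. In both cases, for $U\subset\{1,\dots,K\}$, the vector $\beta_U=\sum_{k\in U}\zeta_k/\|\zeta_k\|_2^2$ is orthogonal to the line and satisfies
\begin{equation}\label{eq:select}
\beta_U^\top\zeta_k=\mathbf 1\{k\in U\},\qquad\|\beta_U\|_*\le\sqrt{|U|}.
\end{equation}
In the Hadamard case, the norm bound follows from $\|\beta_U\|_1\le\sqrt K\|\beta_U\|_2$.

Distribute $\lfloor n/2\rfloor$ samples as evenly as possible over the orthogonal points, and the rest over the line points. Let $n_z$ be the number of samples at $z$. Then $n_z\ge1/h$ at orthogonal points and $n_z\ge n/(4N)$ at line points. Let $f^*(x)$ be $L$ times the first coordinate of $x$. It satisfies $0\le f^*(x_i)\le s$.

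\textbf{Step 2: The good event.} The variables $g_z=n_z^{-1/2}\sum_{i:x_i=z}\eps_i$ are independent standard Gaussians, and there are $K+N\le nh/2$ of them. Put $B=3\sqrt{\log(2n)}$. We require:
\begin{enumerate}
\item[(a)] $\|\eps\|_n\le2$ and $\|\eps\|_\infty\le B$;
\item[(b)] $\sum_zg_z^2\le nh$ and $\sum_k(g_{\zeta_k})_+\ge K/4$;
\item[(c)] at every line point $z$, both $\sum_{i:x_i=z}(\eps_i)_+$ and $\sum_{i:x_i=z}(-\eps_i)_+$ are at least $0.3\,n_z$;
\item[(d)] $2\ip\eps{f^*}\le s^2$.
\end{enumerate}
Each condition fails with probability at most $C/(nh)$. For (a), use Gaussian tail bounds. For (b)--(d), use Chebyshev's inequality and $\E(\eps_i)_+>0.39$. In (c), the union bound over the line points costs $CN^2/n$, and in (d) the failure probability is at most $4/(ns^2)$. Since $nh\ge C_1n^{1/3}$, all four conditions hold with probability at least $1-n^{-1/3}$. This event does not depend on $p$ or $\delta$.

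Let $R(f)=\|y-f\|_n^2\le V_{p,\delta}(f)$ be the training error, and put $D=\|\hf-f^*\|_n$. The function $\hf-f^*$ takes one value at each design point. So (b) and the Cauchy--Schwarz inequality give $\ip\eps{\hf-f^*}\le\sqrt h\,D$, and hence
\begin{equation}\label{eq:train}
R(\hf)\ge\|\eps\|_n^2-2\sqrt h\,D.
\end{equation}

\textbf{Step 3: Small $\delta$.} Suppose $\delta<\tau$. Then $L\delta<h$, so \eqref{eq:cond} gives $\delta\le\delta_1h^{-1/(2q)}$.

Let $J=\max\{1,\lfloor m/2\rfloor-1\}\ge m/5$. Split $\{k:g_{\zeta_k}>0\}$ into sets $U_1,\dots,U_J$, each of size at most $\lceil K/J\rceil\le5nh/(2m)$. Define
\[
\varphi(x)=\min\Big\{1,\ \sum_{j=1}^J\big[(3\beta_{U_j}^\top x-1)_+-(3\beta_{U_j}^\top x-2)_+\big]\Big\},\qquad\alpha=\frac{\sqrt h}{64}.
\]
The sum uses $2J$ ReLUs. The minimum uses one more and is redundant when $J=1$. Thus $f^*+\alpha\varphi\in\F_m$.

The function $\varphi$ takes values in $[0,1]$. It equals one at the orthogonal points with $g_{\zeta_k}>0$ and zero at all other design points. By \eqref{eq:select}, it is constant within distance $\theta=\frac15\sqrt{m/(nh)}$ of each design point, since $\theta\|\beta_{U_j}\|_*\le1/3$. By (b),
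\[
\|\eps-\alpha\varphi\|_n^2-\|\eps\|_n^2\le\alpha^2-\frac{2\alpha}{n}\cdot\frac1{\sqrt h}\cdot\frac K4\le\alpha^2-\frac{\alpha\sqrt h}{16}.
\]

Now take any feasible perturbations. The definition of $\delta_1$ gives $\delta/\theta\le h^{1/(2p)}/(96B)$. By Markov's inequality, the total mass moved farther than $\theta$ is at most $(\delta/\theta)^p\le\sqrt h/(96B)$. For $p=\infty$, this mass is zero. Any such move increases $(\eps_i-\alpha\varphi)^2$ by at most $2\alpha B+\alpha^2\le3\alpha B$. The total increase is therefore at most $\alpha\sqrt h/32$.

The change in $f^*$ adds at most $2(|\eps_i|+1)L\|u_i\|+L^2\|u_i\|^2$ to the loss of sample $i$. Since $p\ge2$, (a) bounds the average of this by $6L\delta+L^2\delta^2\le7L\tau$. Comparing $\hf$ with $f^*+\alpha\varphi$, we get
\[
R(\hf)-\|\eps\|_n^2\le\alpha^2-\frac{\alpha\sqrt h}{32}+7L\tau+\frac1n\le-2^{-12}h+8\cdot2^{-16}h=-2^{-13}h.
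\]
Together with \eqref{eq:train}, this gives $D\ge2^{-14}\sqrt h$.

\textbf{Step 4: Large $\delta$.} Suppose $\delta\ge\tau$. Let $v_k$ be the value of $\hf$ at the $k$th line point, and put $\mathrm{TV}=\sum_{k=0}^{N-2}|v_{k+1}-v_k|$.

Let each sample on the line choose left or right with equal probability. It moves to that neighboring line point if the point exists and the move increases its loss. Every displacement is at most $\tau$, so this perturbation is feasible for every $p$.

Consider an edge with $v_{k+1}\ge v_k$, and let $\bar v=(v_k+v_{k+1})/2$. The moves along this edge increase the average loss by
\[
\frac{v_{k+1}-v_k}{n}\Big(\sum_{i\text{ at }k}(\bar v-y_i)_++\sum_{i\text{ at }k+1}(y_i-\bar v)_+\Big).
\]
By (c) and $s\le0.05$, the sums of $(y_i)_+$ and of $(-y_i)_+$ at any line point $z$ are both at least $n_z/4\ge n/(16N)$. So the first sum above is at least $n/(16N)$ if $\bar v\ge0$, and the second is if $\bar v\le0$. Edges with $v_{k+1}<v_k$ are symmetric. Summing over the edges gives
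\[
V_{p,\delta}(\hf)\ge R(\hf)+\frac{\mathrm{TV}}{16N}.
\]
On the other hand, comparison with the zero function and (d) give
\[
V_{p,\delta}(\hf)\le\|y\|_n^2+\frac1n\le\|\eps\|_n^2+3s^2.
\]

It remains to relate $\mathrm{TV}$ to $D$. We have
\[
\frac1n\sum_{i\text{ on the line}}(f^*(x_i)-v_0)^2\ge\frac1{4N}\sum_{k=0}^{N-1}(Lk\tau-v_0)^2\ge\frac{L^2\tau^2(N^2-1)}{48}\ge\frac{s^2}{64}.
\]
Every $v_k$ is within $\mathrm{TV}$ of $v_0$, so the triangle inequality gives $s/8\le D+\mathrm{TV}$. Combining these bounds with \eqref{eq:train},
\[
\frac{s}{128N}-3s^2\le\Big(2\sqrt h+\frac1{16N}\Big)D\le3\sqrt h\,D.
\]
Since $sN\le9\cdot2^{-16}\le1/768$, the left side is at least $s/(256N)=2^{-24}h$. Hence $D\ge2^{-26}\sqrt h$. Steps 3 and 4 together prove the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}

Under the stated assumptions, $\delta_0$ and $\delta_1$ equal $n^{-1/2}$ up to constants and powers of $\log n$. Both upper bounds then follow from Theorem~\ref{thm:upper}.

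Put $h_1=(L\delta_1/\sigma)^{2q/(2q+1)}$. For every $\delta>0$,
\[
(L\delta/\sigma)^{2q}\cdot(\delta_1/\delta)^{2q}=h_1^{2q+1},
\]
so the maximum in \eqref{eq:cond} is at least $h_1$. Since $p/(3p-1)\le2/5$, the value $h_1$ lies in the range allowed by Theorem~\ref{thm:lower} for large $n$.

For (i), apply that theorem with $h$ equal to the smaller of $\min\{1,L^2/\sigma^2\}$ and the maximum in \eqref{eq:cond}. For (ii), apply it with $h=h_1$. Condition \eqref{eq:cond} then holds for all radii, so a single design, true function and event give the lower bound for all of them at once. \qed

\end{document}
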